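# Pure Exploration with Linear Constraints: Optimality Uniformly in the Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence identification of the best mixed policy in a $K$-armed bandit with known linear constraints. Carlsson et al. (2024) proved that the sample complexity of a fixed instance approaches $T\log(1/\delta)$ as $\delta\to0$, where $T$ is the characteristic time. We show that this formula holds uniformly in $K$. Under their assumptions, with $m$ end-of-time or anytime constraints, our algorithm takes
$$(1+\varepsilon)\,T\log(1/\delta)+\mathrm{poly}(m,1/\varepsilon)\,T\log\log T$$
samples in expectation, for every $\delta$. The numbers of arms and of vertices do not enter the bound. For Gaussian arms and end-of-time constraints, we reduce the excess over $T\log(1/\delta)$ to $O\big(T(\sqrt{(m+1)\log(1/\delta)}+m+\log\log T)+K\big)$. We prove that each of the three terms multiplying $T$ is necessary in the worst case.

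## 1 Introduction

In pure exploration, a learner samples the arms of a bandit until it can answer a question about their means with error probability at most $\delta$. When the final decision must respect quotas or budgets, the answer is the solution of a linear program with an unknown objective. Carlsson et al. (2024) formulated this problem and derived its characteristic time $T$. They gave two algorithms, CTnS and CGE, whose expected stopping times are asymptotic to $T\log(1/\delta)$.

In that result the instance stays fixed while $\delta\to0$. The stopping threshold and the lower-order terms grow with $K$, so the required value of $\delta$ depends on the size of the problem. A union bound over competing policies does not remove this dependence.

**Example 1 (A growing catalogue).** A recommender mixes $K$ items under three genre quotas. Suppose that $K\to\infty$, that $T$ grows polynomially in $K$, and that $\delta=\exp(-\sqrt{\log K})$. If the feasible set has dimension $K-1$, each vertex has at least $K-1$ neighbors. A union bound over them adds $\log K$ to $\log(1/\delta)$, which multiplies the guarantee by $\sqrt{\log K}$. Our results show that $(1+o(1))T\log(1/\delta)$ samples suffice.

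This leads to the question that we answer:

*How small must $\delta$ be before the characteristic time gives the true sample complexity, and how do the constraints affect this threshold?*

**Our contributions.** Let $m$ be the rank of the constraint matrix, $L=\log(1/\delta)$ and $\ell(x)=\log\log(x+e^e)$.

- For exponential families with bounded means, and for both kinds of constraint, we prove $\mathbb E[\tau]\le(1+\varepsilon)TL+C((m+2)/\varepsilon)^8\,T\ell(T)$ (Theorem 2). The constant $C$ depends only on the reward family and the range of the means. This implies the asymptotic optimality result of Carlsson et al.
- For Gaussian arms with end-of-time constraints, we determine the optimal worst-case value of $\mathbb E[\tau]/T-L$ up to universal constants (Theorems 1 and 3, Corollary 1). The asymptotic formula holds uniformly exactly when $L\gg m+\ell(T)$.

### 1.1 Related work

**Constrained pure exploration.** Work after Carlsson et al. has mainly treated unknown constraints, with a fixed budget (Tang et al., 2024) or with asymptotic fixed-confidence guarantees (Das and Basu, 2024; Das et al., 2026). We keep the constraints known and strengthen the guarantee.

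**Finite-confidence bounds with the exact constant.** Degenne et al. (2019) and Poiani et al. (2025) give such bounds for game-based algorithms and for Track-and-Stop (Garivier and Kaufmann, 2016). Their remainders contain powers of $K$. Kaufmann and Koolen (2021) lower the stopping threshold when each alternative involves few arms, while retaining a union bound over answers. We use the same kind of sparsity.

**Combinatorial and transductive bandits.** The bounds of Chen et al. (2017), Zheng et al. (2018) and Fiez et al. (2019) lose a constant factor in the leading term. They also contain the logarithms of the number of vertices and of the inverse gap. Katz-Samuels et al. (2020) replace the vertex count by a Gaussian width, which still costs $\log K$ for best-arm identification with equal gaps. These works do not treat anytime constraints. The packing in our lower bound follows the idea of the worst-case examples of Chen et al. and Zheng et al.

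**Best-arm identification.** For $m=0$, Karnin et al. (2013) and Jamieson et al. (2014) avoid the union bound over arms at the price of a constant factor. The instance-wise complexity is now known up to constants (Aronow et al., 2026; Yao et al., 2026). Those results are finer than ours in the iterated-logarithm term, but they give neither the exact leading constant nor constraints. The necessity of an iterated logarithm is due to Farrell (1964).

**Techniques.** Separating search from verification is due to Karnin (2016), and planning from a pilot sample goes back to Kiefer and Sacks (1963). Our backup process resembles the parallel simulation of Chen and Li (2015). Our Gaussian subroutines choose arms by information-directed selection (You et al., 2023; Qin and You, 2023), for which we give a finite-sample analysis.

## 2 Problem formulation

There are $K$ arms with unknown mean vector $\mu$. The feasible policies form a known polytope with more than one point,
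$$\mathcal F=\{\pi\in\Delta_{K-1}:B\pi\le c\}.$$
Here $B$ excludes the simplex constraints. We set $m=\operatorname{rank}B$, which is at most the number of constraints.

In round $t$ the learner chooses $w_t\in\Pi$, draws an arm from $w_t$ and observes its reward. As in Carlsson et al., there are two scenarios.

- **Scenario 1 (end-of-time constraints):** $\Pi=\Delta_{K-1}$.
- **Scenario 2 (anytime constraints):** $\Pi=\mathcal F$.

The learner stops at time $\tau$ and recommends a policy. It is *$\delta$-PAC* if, on every instance, it stops with a recommendation other than $\pi^*=\arg\max_{\pi\in\mathcal F}\mu^\top\pi$ with probability at most $\delta$.

- **Assumption 1:** The rewards belong to a regular one-parameter exponential family, indexed by the mean.
- **Assumption 2:** $\mu\in\mathcal D=I^K$, where $I=[\mu_{\min},\mu_{\max}]$ is a known nondegenerate interval inside the open range of means.
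- **Assumption 3:** The optimal policy $\pi^*$ is unique.

Carlsson et al. also assume sub-Gaussian rewards, which we do not need. The *Gaussian model* means unit-variance Gaussian arms, $\mathcal D=\mathbb R^K$, Scenario 1 and Assumption 3.

**Notations.** We write $s=m+2$, and $d(x,y)$ for the KL divergence between the distributions with means $x$ and $y$. For a vertex $\pi$, let $\mathcal E(\pi)$ be the set of *edges* $\pi'-\pi$, where $\pi'$ is an adjacent vertex. We write $a\in v$ when $v_a\ne0$, and $\|v\|_x^2=\sum_{a\in v}x_av_a^2$.

Within a subroutine, $N_a$ counts the retained samples of arm $a$. The estimate $\hat\mu_a$ is their mean, projected onto $I$ under Assumption 2. It is an arbitrary point of $I$ when $N_a=0$.

The constants $C,c>0$ may change from line to line. They depend only on the family and $I$, and are universal in the Gaussian model. The constants $C_1,C_2,\dots$ in the algorithms are sufficiently large and are chosen in that order.

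## 3 Lower bound

Let $\mathrm{Alt}(\mu)$ be the set of $\lambda\in\mathcal D$ for which $\pi^*$ is not optimal. The characteristic time $T=T_{\mathcal F}(\mu)$ is defined by
$$T^{-1}=\sup_{w\in\Pi}\ \inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_aw_ad(\mu_a,\lambda_a).$$
For $\delta<1/2$, Carlsson et al. prove that every $\delta$-PAC learner satisfies $\mathbb E[\tau]\ge T\,\mathrm{kl}(\delta,1-\delta)$.

For an edge $v$, counts $n\ge0$ and $x\in\mathcal D$, define
$$G_v(n,x)=\inf\Big\{\sum_{a\in v}n_ad(x_a,\lambda_a):\lambda\in\mathcal D,\ \lambda^\top v\ge0\Big\}.$$
This function is nondecreasing, concave and homogeneous of degree one in $n$. Part (b) below restates the projection lemma of Carlsson et al.

**Lemma 1 (Sparse projections).**

(a) Every vertex and every edge of $\mathcal F$ has at most $s$ nonzero coordinates.

(b) A vertex $\pi$ is suboptimal for $\lambda$ if and only if $\lambda^\top v>0$ for some $v\in\mathcal E(\pi)$. Moreover, $T^{-1}=\max_{w\in\Pi}\min_{v\in\mathcal E(\pi^*)}G_v(w,\mu)$.

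(c) Let $w^*$ attain this maximum and put $n^*=Tw^*$. If $\lambda\in\mathcal D$ and $\lambda^\top\pi\ge\lambda^\top\pi^*$ for some $\pi\in\mathcal F\setminus\{\pi^*\}$, then $\sum_an_a^*d(\mu_a,\lambda_a)\ge1$.

### 3.1 Lower bound for Gaussian distributions

In the Gaussian model, $G_v(n,\mu)=(\mu^\top v)^2/(2\|v\|_{1/n}^2)$ for $v\in\mathcal E(\pi^*)$. Thus $T$ has the closed form given by Carlsson et al. The next theorem identifies three costs that their lower bound misses.

**Theorem 1 (Lower bound on the excess).** There are universal constants $c,C,m_0$ such that the following hold for unit-variance Gaussian arms and $\delta\le1/10$.

(a) Let $K=2$, $m=0$ and $\bar T\ge2$. Every learner that is $\delta$-PAC on $[-1,1]^2$ has an instance there with $2\le T\le\bar T$ and
$$\mathbb E[\tau]\ge T\Big(L+\tfrac13\big(\ell(\bar T)-\ell(L)\big)-C\Big).$$

(b) In the Gaussian model, let $m\ge m_0$ and $\bar T\ge2^m$. There is a polytope with constraints of rank at most $m$ on which every $\delta$-PAC learner has an instance with $K\le T\le\bar T$ and
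$$\mathbb E[\tau]\ge T\Big(L+c\big(\sqrt{mL}+m+\ell(\bar T)\big)\Big).$$

The proofs are in Appendix A.

## 4 Algorithms

**Algorithm design.** Our algorithm, Find-and-Verify (FaV), uses two subroutines. $\mathrm{Find}(H)$ plays at most $H$ rounds and returns a vertex. $\mathrm{Verify}(\pi,u)$ either accepts the vertex $\pi$ at some time $\tau_V$ or runs forever. Every call uses fresh samples.

A wrong candidate has a fixed improving edge, so the correctness of Verify depends on at most $s$ arms. The difficulty is to bound the cost, because some of the $K$ estimates will be poor. Our sampling rules charge each poor estimate to its own arm.

**Component 1: Combining search and verification.** Define $\mathrm{Basic}(\gamma)$ as follows. In epoch $j=1,2,\dots$, set $\pi=\mathrm{Find}(2^j)$ and run $\mathrm{Verify}(\pi,\log(2j^2/\gamma))$ for at most $2^j$ rounds. Return $\pi$ if it is accepted.

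> **Algorithm 1: FaV**
> 1. Set $k=\lceil L\rceil+1$ and $\pi=\mathrm{Basic}(1/k^2)$.
> 2. Alternate $k$ rounds of $\mathrm{Verify}(\pi,L+\log2)$ with one round of $\mathrm{Basic}(\delta/2)$.
> 3. As soon as either process finishes, recommend its vertex.

**Lemma 2.** Suppose that $\mathrm{Verify}(\pi,u)$ accepts a suboptimal vertex with probability at most $e^{-u}$. Then FaV is $\delta$-PAC.

Suppose also that, on a given instance, there are $R_0\ge1$, $R_1\ge T$ and a function $f\ge0$ with $Tf(u)\le2Tu+R_0$ such that, for all integers $H\ge1$ and all $u>0$:

- **(F)** if $H\ge R_0+R_1\ell(H)$, then $\mathrm{Find}(H)$ returns $\pi^*$ with probability at least $0.9$;
- **(V)** $\mathrm{Verify}(\pi^*,u)$ satisfies $\mathbb E[\tau_V\wedge H]\le Tf(u)+R_0+R_1\ell(H)$.

Then
$$\mathbb E[\tau]\le Tf(L+\log2)+C\big(R_0+R_1\ell(R_1)+R_1\log(2+L)\big).$$

**Component 2a: Exponential families.** Let $p_a=\max_{w\in\Pi}w_a$. To *probe* arm $a$, play a maximizing $w$ once and retain the reward only if arm $a$ is drawn. To *sweep* a vertex or an edge, probe each arm in its support once. Every round therefore uses a policy in $\Pi$.

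Fix $\varepsilon\le1/100$ and put
$$\rho(n)=\frac{\ell(n)}{n+1},\qquad z=C_1s,\qquad M=\frac{C_2s}{\varepsilon^2},\qquad Q=\frac{C_3Ms}{\varepsilon^2},\qquad J=\Big\lceil\frac{s^3}{\varepsilon^3}\Big\rceil.$$

> **Algorithm 2: Subroutines for exponential families**
>
> **Find$(H)$.** Repeat $\lfloor H/s\rfloor$ times: set $U_a=\min\{\mu_{\max},\hat\mu_a+\sqrt{z\rho(N_a)}\}$, choose a vertex maximizing $U^\top\pi$, and sweep it. Return a vertex chosen most often.
>
> **Plan$(\pi)$.** For $i=0,1,\dots$:
> 1. Set $b_i=1/(Q\rho(i))$. Let $\mathcal N_i$ be the set of $n\ge0$ such that $n\le b_iw$ for some $w\in\Pi$, and $Mn_a\rho(N_a)\le1$ for all $a$.
> 2. Compute $V_i=\max_{n\in\mathcal N_i}\min_{v\in\mathcal E(\pi)}G_v(n,\hat\mu)$. If $V_i\ge1-3\varepsilon$, return a maximizer $n$, its $w$, and $b=b_i$.
> 3. Otherwise choose a distribution $\varphi$ on $\mathcal E(\pi)$ with $\max_{n\in\mathcal N_i}\sum_v\varphi_vG_v(n,\hat\mu)=V_i$. Draw $v\sim\varphi$ and sweep it.
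>
> **Verify$(\pi,u)$.**
> 1. Run $\mathrm{Plan}(\pi)$ independently $J$ times, obtaining $(n^j,w^j,b^j)$. Discard these samples and restart the round counter $t$.
> 2. Set $\alpha_0=(1+20\varepsilon)u$ and $\bar b=\frac1J\sum_jb^j$. Play $\bar w=\sum_jb^jw^j/\sum_jb^j$ for $\lceil\alpha_0\bar b\rceil$ rounds, retaining every reward.
> 3. Let $\beta(t)=(1+\varepsilon)^2u+C_4s\ell(t)/\varepsilon$. While some $v\in\mathcal E(\pi)$ has $G_v(N,\hat\mu)\le\beta(t)$, sweep such an edge. Accept when there is none.

The distribution $\varphi$ exists by the minimax theorem, since $\mathcal N_i$ is compact and convex and each $G_v$ is continuous and concave in $n$.

**Theorem 2 (Upper bound without $K$).** Under Assumptions 1–3, in either scenario, let $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. FaV with Algorithm 2, run with parameter $\varepsilon/100$, is $\delta$-PAC and satisfies on every instance
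$$\mathbb E[\tau]\le(1+\varepsilon)\,T\log\frac1\delta+C\Big(\frac{m+2}{\varepsilon}\Big)^8T\,\ell(T).$$

Taking $\varepsilon=\min\{1,L^{-1/9}\}$ gives $\limsup_{\delta\to0}\mathbb E[\tau]/L\le T$, the guarantee of CTnS and CGE. For bounded $m$, the ratio $\mathbb E[\tau]/(TL)$ can be made to tend to one uniformly over all $K$, all polytopes and all instances with $T\le\bar T$, provided $L/\ell(\bar T)\to\infty$. Theorem 1(a) shows that this condition cannot be weakened.

**Component 2b: Gaussian arms.** Here a simpler pair of subroutines attains the optimal dependence on $m$.

> **Algorithm 3: Subroutines for the Gaussian model**
>
> **Find$(H)$.** Set $h=\lfloor H/(C_5s)\rfloor$ and $z^2=C_6(s+\ell(H))$. Pull each arm once, then repeat:
> 1. Set $\sigma_a=1/N_a-1/h$ and choose a vertex $\pi$ maximizing $\hat\mu^\top\pi+z\|\pi\|_\sigma$.
> 2. If $\|\pi\|_\sigma=0$, return $\pi$. Otherwise pull arm $a$ with probability $q_a=\pi_a^2\sigma_a/\|\pi\|_\sigma^2$.
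>
> If $h=0$ or the $H$ rounds run out, return any vertex.
>
> **Verify$(\pi,u)$.** Draw $y$ uniformly from $[0,u]$. Run $\mathrm{Test}(y)$ and then $\mathrm{Test}(u-y)$, on separate samples. Accept when both have stopped.
>
> **Test$(y)$.** Pull each arm once, then repeat, with $t=\sum_aN_a$:
> 1. Compute $Z_t=\min_{v\in\mathcal E(\pi)}(-\hat\mu^\top v)/\|v\|_{1/N}$ and a minimizer $v$.
> 2. Stop if $Z_t\ge\sqrt{2(y+\psi(t))}$, where $\psi(t)=C_7(\sqrt{su}+s+\ell(t))$.
> 3. Otherwise pull arm $a$ with probability $q_a=v_a^2/(N_a\|v\|_{1/N}^2)$.

Our analysis shows that Test is efficient on average over its threshold. Verify exploits this: both $y$ and $u-y$ are uniform, and the error bounds of the two tests multiply to $e^{-u}$.

**Theorem 3 (Upper bound for Gaussian arms).** In the Gaussian model, for every $\delta\in(0,1)$, FaV with Algorithm 3 is $\delta$-PAC and satisfies on every instance
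$$\mathbb E[\tau]\le TL+CT\Big(\sqrt{(m+1)L}+m+\ell(T)\Big)+CK.$$

The proofs of Lemma 2 and Theorems 2 and 3 are in Appendix B. Theorems 1(b) and 3 together give the following.

**Corollary 1.** In the Gaussian model, for $m\ge m_0$, $\delta\le1/10$ and $\bar T\ge2^m$,
$$\sup_{K,\ \mathcal F:\ \operatorname{rank}B\le m}\ \ \inf_{\delta\text{-PAC}}\ \ \sup_{\mu:\ K\le T\le\bar T}\Big(\frac{\mathbb E[\tau]}{T}-L\Big)=\Theta\big(\sqrt{mL}+m+\ell(\bar T)\big).$$

## 5 Conclusions and future directions

The confidence needed for the characteristic time to describe the sample complexity is governed by the rank of the constraints and by $\log\log T$. The number of arms has no further effect on it.

Several questions remain. The power of $m/\varepsilon$ in Theorem 2 is not optimized. For a fixed instance, its remainder is $O(L^{8/9})$, which is weaker in $\delta$ than the $O(\sqrt{L\log L})$ stated for CGE; the gain of Theorem 2 is uniformity. Theorem 3 improves both aspects, and we do not know whether it extends to anytime constraints.

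Our lower bounds are worst-case, and two of the constructions use exponentially many arms in $m$. Finally, the subroutines optimize over vertices and edges, and we make no claim about running time or empirical performance.

# Appendix

The function $\ell$ is increasing, concave and $1$-Lipschitz, with $\ell(0)=1$ and $\ell'(x)\le1/x$. Hence $\rho$ is decreasing, with $\rho(0)=1$. We repeatedly use
$$\ell(xy)\le\ell(x)+\ell(y),\qquad \ell(H)\le\ell(x)+H/x.\tag{1}$$

## A Lower bound on sample complexity

### A.1 Sparse projections: Proof of Lemma 1

A face of dimension at most one has at least $K-1$ linearly independent tight constraints. At most $m+1$ of them come from $B$ and from $\sum_a\pi_a=1$. So at least $K-s$ coordinates vanish on the face, which proves (a).

For a vertex $\pi$ and any $\pi'\in\mathcal F$, the vector $\pi'-\pi$ is a nonnegative combination of $\mathcal E(\pi)$. This gives the optimality criterion in (b). Each edge $v$ is nonzero and sums to zero, so the convex set $\{\lambda\in\mathcal D:\lambda^\top v>0\}$ is nonempty. Its closure is therefore $\{\lambda\in\mathcal D:\lambda^\top v\ge0\}$, which gives the formula for $T$. The maximum is attained by upper semicontinuity.

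In (c), the same decomposition gives an edge $v\in\mathcal E(\pi^*)$ with $\lambda^\top v\ge0$, and $G_v(n^*,\mu)\ge1$. ∎

### A.2 Lower bound on the excess: Proof of Theorem 1

We may assume that $\mathbb E[\tau]<\infty$ on the instances for which we seek a lower bound.

**Step 1: Change of measure.** Let $P$ be such an instance, and let $P'$ be another model or a finite mixture of models. Let $\mathcal L$ be the likelihood ratio of $P'$ to $P$ at time $\tau$. Split $\{\tau<\infty\}$ into two events $E_1,E_2$ observable at $\tau$. Since $P'(E_i)=\mathbb E_P[\mathcal L\,1_{E_i}]$, Jensen's inequality gives
$$\mathbb E_P[-\log\mathcal L]\ge\sum_{i=1}^2P(E_i)\log\frac1{P'(E_i)}-\log2.\tag{2}$$
For two single models $\mu$ and $\lambda$, the left side equals $\sum_a\mathbb E[N_a](\mu_a-\lambda_a)^2/2$, by Wald's identity.

If $\lambda$ is a limit of instances whose unique optimum differs from $\pi$, then
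$$P_\lambda(\tau<\infty,\ \text{recommend }\pi)\le\delta.\tag{3}$$
Indeed, for each $n$, the probability of recommending $\pi$ by time $n$ is continuous in $\lambda$.

**Step 2: Proof of (a).** The instance $(\theta,-\theta)$ has $T=2/\theta^2$. Let $\Psi$ be the larger of $1$ and the supremum of $\mathbb E[\tau]/T$ over these instances with $\theta>0$ and $2\le T\le\bar T$. We may assume that $\Psi<\infty$.

Let $P_j$ be the instance with $T_j=2(1000\Psi)^{j-1}$, for
$$1\le j\le j_0=1+\Big\lfloor\frac{\log(\bar T/2)}{\log(1000\Psi)}\Big\rfloor.$$
The events $A_j=\{T_j/200<\tau\le5\Psi T_j\}$ are disjoint.

Over the first $\lfloor T_j/200\rfloor$ rounds, the divergence between $P_j$ and the instance with the arms exchanged is at most $0.02$. Pinsker's inequality and correctness give $P_j(\tau\le T_j/200)\le2\delta+0.1$. Markov's inequality gives $P_j(\tau>5\Psi T_j)\le0.2$. Thus $P_j(A_j)\ge1/2$.

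Let $P_0$ have zero means. By (3), $P_0(\tau<\infty)\le2\delta$, so $P_0(A_j)\le2\delta/j_0$ for some $j$. Applying (2) with $E_1=A_j$ gives
$$\Psi\ge L+\tfrac12\log j_0-\log4.$$
In particular $\Psi-L\ge-\log4$, so $\ell(\Psi)\le\ell(L)+\Psi-L+\log4$. Also $\log j_0\ge\ell(\bar T)-\ell(\Psi)-C$. Combining these inequalities gives $\Psi\ge L+\frac13(\ell(\bar T)-\ell(L))-C$, which proves (a).

**Step 3: A family of polytopes.** Put $k=\lfloor m/2\rfloor$, and take a finite set $\mathcal X\subset[-1,1]^k$ and a number $A>0$. There are $2k$ *signal arms* $i^+,i^-$, and one *label arm* for each $x\in\mathcal X$. Impose
$$\pi_{i^\pm}=A\sum_{x\in\mathcal X}(1\pm x_i)\pi_x,\qquad i=1,\dots,k.$$
These constraints have rank $2k\le m$. The feasible set is a simplex with one vertex $\pi^x$ for each label. The edge from $\pi^x$ to $\pi^{x'}$ is a positive multiple of the vector $v$ with nonzero entries among
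$$v_{i^\pm}=\pm(x'_i-x_i),\qquad v_{x'}=1/A,\qquad v_x=-1/A.$$

**Step 4: The term $m$.** By the Gilbert–Varshamov bound, there is $\mathcal X\subset\{\pm1\}^k$ with $\log|\mathcal X|\ge k/8$ and pairwise Hamming distances at least $k/4$. Take $A^2\ge|\mathcal X|$. Let $\mu^x$ have mean $\pm\theta x_i$ on arm $i^\pm$ and mean zero on the labels.

If $x'$ is at Hamming distance $D$ from $x$, then $(\mu^x)^\top v=-4\theta D$. Let $w$ spread half its mass uniformly over the signal arms and half over the labels. Then $\|v\|_{1/w}^2\le36kD$, so $T\le18/\theta^2$. The choice $\lambda=0$ shows that $T\ge2/\theta^2$. With $\theta^2=2/K$, we have $K\le T\le9K\le2^m$ for large $m$.

Under zero means, some $\pi^x$ is recommended with probability at most $1/|\mathcal X|$. For that $x$, (2) gives $\theta^2\mathbb E[\tau]/2\ge(1-\delta)k/8-\log2$. Hence, for large $m$ and a universal $c_1>0$,
$$\mathbb E[\tau]\ge c_1mT.\tag{4}$$

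**Step 5: The term $\sqrt{mL}$.** Take $\mathcal X=\{0,e_1,\dots,e_k\}\cup\{\pm k^{-1/2}\}^k$. Let $\mu$ equal $-2\theta A$ on the labels $x\ne0$, and zero on all other arms. The optimum is $\pi^0$.

For $x\ne0$, let $\lambda^x$ change the mean of arm $i^\pm$ to $\pm\theta x_i$. Under $\lambda^x$, the vertices $\pi^x$ and $\pi^0$ tie. Scaling the signal means up slightly makes $\pi^x$ the unique optimum, because all nonzero labels are unit vectors. So (3) applies to $\lambda^x$ and $\pi^0$.

Put $T_0=2k/\theta^2$. An alternative with $x\in\{\pm k^{-1/2}\}^k$ shows that $T\ge T_0$. Allocations that are nearly uniform on the signal arms, with a small mass on the labels, show that $T\to T_0$ as $A\to\infty$. Choose $\theta$ and $A$ so that
$$K=T_0\le T\le(1+1/L)T_0\le2^m.$$

Let $S_i$ be the sum of the rewards from $i^+$ minus the sum from $i^-$, and let $N_i$ count the pulls of this pair. Under $\mu$, $S_i$ is a standard Gaussian random walk $S_{i,n}$ evaluated at $n=N_i$.

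The uniform mixture of $\lambda^x$ over $x\in\{\pm k^{-1/2}\}^k$ has
$$\mathcal L\ge e^{-\tau/T_0}\prod_i\cosh(\theta S_i/\sqrt k).$$
Since $(1-\delta)L-\log2\ge L-1$, inequality (2) gives
$$\mathbb E[\tau]/T_0\ge L-1+\sum_{i=1}^k\mathbb E\log\cosh\big(\theta S_i(\tau)/\sqrt k\big).\tag{5}$$

Put $n_0=\lceil L/(100\theta^2)\rceil$. By the Gaussian maximal inequality, $\min_{n<n_0}\theta S_{i,n}\ge-L/3$ except with probability $\delta^5$. When this holds and $N_i(\tau)<n_0$, the likelihood ratio of $\lambda^{e_i}$ to $\mu$ is at least $e^{-L/2}$. Using (3) and correctness under $\mu$,
$$P_\mu(N_i(\tau)<n_0)\le\delta^5+\delta+\delta e^{L/2}\le1/2.$$

Also $|S_{i,n_0}|\ge0.3\sqrt{n_0}$ with probability at least $3/4$. The stopped martingale $S_i$ is bounded in $L^2$, and $\log\cosh$ is convex and nonnegative. Stopping at the earlier of $\tau$ and the $n_0$-th pull of the pair therefore gives
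$$\mathbb E\log\cosh\big(\theta S_i(\tau)/\sqrt k\big)\ge\tfrac14\log\cosh\big(0.03\sqrt{L/k}\big)\ge c\min\{L/k,\sqrt{L/k}\}.$$
With (5) and $T_0\ge(1-1/L)T$, we obtain
$$\mathbb E[\tau]\ge T\big(L+c\min\{L,\sqrt{mL}\}-3\big).\tag{6}$$

**Step 6: Proof of (b).** Use (4) if $L\le c_1m/2$, and (6) otherwise. For large $m_0$, either gives $\mathbb E[\tau]/T-L\ge c(m+\sqrt{mL})$. This proves (b) unless $\ell(\bar T)$ exceeds a large constant times $m+\sqrt{mL}$. In that case, part (a) gives $\mathbb E[\tau]/T-L\ge\ell(\bar T)/6$. ∎

## B Upper bounds on sample complexity

For each subroutine, we generate the retained rewards of each arm in advance as an i.i.d. sequence, called its *stack*. The estimate from the first $n$ entries is $\hat\mu_{a,n}$. The randomness used to draw arms and edges is independent of the stacks.

### B.1 Combining the subroutines: Proof of Lemma 2

**Step 1: Correctness.** $\mathrm{Basic}(\gamma)$ errs with probability at most $\sum_j\gamma/(2j^2)\le\gamma$. Each of the two processes in line 2 of FaV therefore errs with probability at most $\delta/2$.

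**Step 2: Cost of Basic.** By (1), for every $x>0$,
$$R_1\ell(H)\le R_1\ell(R_1)+R_1\ell(x)+H/x.\tag{7}$$
For $H=2^j$ we have $\log(2j^2)\le C\ell(H)$. Apply (7) with a large constant $x$. It shows that whenever
$$2^j\ge H_0:=C\big(T\log(1/\gamma)+R_0+R_1\ell(R_1)\big),$$
condition (F) applies and the bound in (V) is at most $2^j/10$. By Markov's inequality, each such epoch returns with probability at least $0.81$. An epoch costs at most $2^{j+1}$ rounds, and $2\cdot0.19<1$. So the expected cost of Basic is at most $CH_0$.

**Step 3: Cost of FaV.** Put $R=R_0+R_1\ell(R_1)+R_1\log(2+L)$ and $A=TL+R$. Note that $A/k\le2R$. By Step 2, line 1 costs at most $CR$.

Let $\tau_V$ and $\tau_B$ be the durations of the two processes in line 2 when run alone. Then $\tau_B$ is independent of $(\pi,\tau_V)$, and $\mathbb E[\tau_B]\le CA$. Line 2 lasts at most $\min\{(1+1/k)\tau_V,(k+1)\tau_B\}$ rounds.

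Take $H=\lceil k^2A\rceil$. By (V), and (7) with $x=k^3$,
$$\mathbb E[\tau_V\wedge H\mid\pi=\pi^*]\le Tf(L+\log2)+CR\le CA.$$
The event $\{\pi\ne\pi^*\text{ or }\tau_V>H\}$ thus has probability at most $C/k^2$. The expected cost of line 2 is at most
$$(1+1/k)\big(Tf(L+\log2)+CR\big)+\frac C{k^2}(k+1)A\le Tf(L+\log2)+CR.\qquad∎$$

### B.2 Concentration and the cost of sweeps

Let $\mathsf V$ be the variance function of the family, which is smooth and positive on $I$. Then
$$d(x,y)=(x-y)^2\int_0^1\frac{1-t}{\mathsf V(y+t(x-y))}\,dt.$$
So $d$ is comparable to $(x-y)^2$ on $I^2$ and has a finite maximum $d_{\max}$. In particular, $T\ge1/d_{\max}$. Also $\sqrt d$ is Lipschitz on $I^2$, with some constant $\kappa$. By Minkowski's inequality,
$$\Big|\sqrt{G_v(n,x)}-\sqrt{G_v(n,x')}\Big|\le\kappa\Big(\sum_{a\in v}n_a(x_a-x'_a)^2\Big)^{1/2}.\tag{8}$$

**Lemma 3.** For $r\in(1,2]$, let
$$Y_a=\sup_{n\ge1}\Big(\frac nr\,d(\hat\mu_{a,n},\mu_a)-2\log(2+\log_rn)\Big)_+.$$
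These variables are independent, and $P(Y_a>x)\le2e^{-x}$ for $x\ge0$.

*Proof.* Ville's inequality, applied to one likelihood ratio on each side of $\mu_a$, gives the maximal Chernoff bound
$$P\big(\exists n\ge n_0:\ d(\hat\mu_{a,n},\mu_a)\ge y\big)\le2e^{-n_0y}.$$
A violation with $r^j\le n<r^{j+1}$ thus has probability at most $2e^{-x}/(2+j)^2$. Sum over $j\ge0$. ∎

Define
$$\xi_a=\max\Big\{1,\ \sup_{n\ge0}\frac{(\hat\mu_{a,n}-\mu_a)^2}{\rho(n)}\Big\}.$$
Lemma 3 with $r=2$ gives $\xi_a\le C(1+Y_a)$, so $\mathbb E[\xi_a^2]\le C$. Call arm $a$ *$x$-settled* if $x\xi_a\rho(N_a)\le1$. Such an arm satisfies both $x(\hat\mu_a-\mu_a)^2\le1$ and $x\rho(N_a)\le1$.

Arms with $p_a=0$ occur in no policy of $\Pi$ or $\mathcal F$, and we delete them. For $n\ge0$, put $|n|=\sum_an_a/p_a$. This is linear in $n$. Each vertex of $\Pi$ has at most $s$ nonzero coordinates, and coordinate $a$ is at most $p_a$. Therefore
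$$|w|\le s\qquad\text{for all }w\in\Pi.\tag{9}$$

**Lemma 4.** Consider any adaptive sequence of sweeps, started from counts $N^0$.

(a) Let $\nu_a$ be integer targets determined by the stacks. The expected number of sweeps that begin with $N_a<\nu_a$ for one of their arms is at most $\mathbb E|(\nu-N^0)_+|$.

(b) For a deterministic vector $x\ge0$, the expected number of sweeps that begin with one of their arms $a$ not $x_a$-settled is at most $C|x|\,\ell(|x|)$.

*Proof.* Given the stacks and the past, a probe of $a$ increases $N_a$ with probability $p_a$. This proves (a).

If $y\rho(n)>1$, then (1) gives $n+1<y\ell(2y)+n/2$. So at most $2y\ell(2y)$ integers $n\ge0$ satisfy $y\rho(n)>1$. Taking $y=x_a\xi_a$, the expected number of samples needed to settle arm $a$ is at most $Cx_a\ell(x_a)$. Now apply (a) and use $x_a\le|x|$. ∎

### B.3 Upper bound for exponential families: Proof of Theorem 2

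Here $\varepsilon\le1/100$ is the parameter of Algorithm 2, and $\ell_*=\ell(T)+\ell(s/\varepsilon)$.

**Step 1: Verify is correct.** Let $\pi$ be suboptimal, and fix $v\in\mathcal E(\pi)$ with $\mu^\top v>0$. Put $r=1+\varepsilon$. Lemma 3 gives $\mathbb E[e^{Y_a/r}]\le1+2/\varepsilon\le3/\varepsilon$. So, with probability at least $1-e^{-u}$,
$$\sum_{a\in v}Y_a\le r\big(u+s\log(3/\varepsilon)\big).$$
On this event, at every time $t$,
$$G_v(N,\hat\mu)\le\sum_{a\in v}N_ad(\hat\mu_a,\mu_a)\le r^2\big(u+s\log(3/\varepsilon)\big)+2rs\log(2+\log_rt)\le\beta(t).$$
Hence Verify never accepts on this event.

**Step 2: Find succeeds.** By Markov's inequality, with probability at least $0.95$ we have $\xi_a\le z$ for all $a\in\pi^*$. On this event, $U_a\ge\mu_a$ for these arms at all times.

Suppose that a vertex $\pi\ne\pi^*$ is then chosen. Let $\lambda$ equal $U$ on the support of $\pi$, and $\mu$ elsewhere. Then $\lambda\in\mathcal D$ and
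$$\lambda^\top\pi=U^\top\pi\ge U^\top\pi^*\ge\lambda^\top\pi^*.$$
By Lemma 1(c),
$$1\le\sum_{a\in\pi}n_a^*d(\mu_a,U_a)\le Cs\sum_{a\in\pi}n^*_a\xi_a\rho(N_a).$$
Some swept arm is therefore not $(Cs^2n_a^*)$-settled. By Lemma 4 and (9), the expected number of such sweeps is at most $Cs^3T\ell_*$. If $H\ge Cs^4T\ell_*$, they make up fewer than half of all sweeps with probability at least $0.95$. Find then returns $\pi^*$ with probability at least $0.9$.

**Step 3: Plan returns a nearly optimal budget.** From now on, $\pi=\pi^*$. Let $i_0$ be the first $i$ with $b_i\ge T$. The count in the proof of Lemma 4 gives
$$QT-1\le i_0\le2QT\ell(2QT).$$

For $i\ge i_0$, let $n'_a=n_a^*$ if arm $a$ is $(Mn_a^*)$-settled, and $n'_a=0$ otherwise. Then $n'\in\mathcal N_i$. If all arms of an edge $v$ are settled, (8) gives
$$G_v(n',\hat\mu)\ge\big(1-\kappa\sqrt{s/M}\big)^2\ge1-2\varepsilon.$$
If Plan does not return, then $\sum_v\varphi_vG_v(n',\hat\mu)<1-3\varepsilon$. So $\varphi$ puts mass at least $\varepsilon$ on edges containing an unsettled arm. By Lemma 4 and (9), the final index $i$ satisfies
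$$\mathbb E(i-i_0)_+\le C\varepsilon^{-1}MsT\,\ell(MsT).$$

Now $b_i\le T+1/Q+(i-i_0)_+/(Q\ell(i_0))$, and $\ell(MsT)\le\ell(i_0+1)\le2\ell(i_0)$. For large $C_3$, it follows that
$$\mathbb E[b]\le(1+\varepsilon)T.\tag{10}$$
Each sweep takes at most $s$ rounds. So one run of Plan takes at most $CsQT\ell_*\le Cs^3\varepsilon^{-4}T\ell_*$ rounds in expectation.

**Step 4: The mean plan works for every edge.** A single plan may fail on some edges. We construct a deterministic allocation that works for all of them.

Fix $v\in\mathcal E(\pi^*)$. The returned $n$ satisfies $n_a(\hat\mu_a-\mu_a)^2\le\xi_a/M$, so (8) gives
$$\sqrt{G_v(n,\mu)}\ge1-3\varepsilon-\kappa\Big(\sum_{a\in v}\xi_a/M\Big)^{1/2}.$$
For large $C_2$, the last term has mean at most $\varepsilon$. Define
$$\tilde n_a=\min\{n_a,\ (s/\varepsilon)\,\mathbb E[n_a]\},\qquad n^\circ=\mathbb E[\tilde n].$$
By Markov's inequality, $\tilde n$ and $n$ agree on the support of $v$ with probability at least $1-\varepsilon$. Since $\sqrt{G_v}$ is concave in its first argument,
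$$\sqrt{G_v(n^\circ,\mu)}\ge\mathbb E\sqrt{G_v(\tilde n,\mu)}\ge(1-\varepsilon)(1-3\varepsilon)-\varepsilon\ge1-5\varepsilon.\tag{11}$$
By (9) and (10), we also have $|n^\circ|\le|\mathbb E[n]|\le2sT$.

**Step 5: The averaged plan leaves a small deficit.** Let $N^0$ be the counts after line 2 of Verify. Given the plans, $N_a^0$ is binomial with mean at least $\alpha_0J^{-1}\sum_j\tilde n_a^j$. By thinning, it dominates a conditionally binomial variable $N'_a$ with exactly this mean. Hence
$$\mathbb E[N'_a]=\alpha_0n_a^\circ,\qquad \operatorname{Var}(N'_a)\le\alpha_0n_a^\circ+\frac{\alpha_0^2\,s\,n_a^\circ\,\mathbb E[n_a]}{\varepsilon J}.$$

Call arm $a$ *large* if $\alpha_0n_a^\circ\ge s^2/\varepsilon^2$. Apply $(x-y)_+\le x^2/(4y)$ with $x=\alpha_0n_a^\circ-N'_a$ and $y=\varepsilon\alpha_0n_a^\circ$. For every large arm,
$$\mathbb E\big((1-\varepsilon)\alpha_0n_a^\circ-N_a^0\big)_+\le\frac1{4\varepsilon}+\frac{\alpha_0s\,\mathbb E[n_a]}{4\varepsilon^2J}\le\frac{\varepsilon\alpha_0\,\mathbb E[n_a]}{s^2}.\tag{12}$$

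**Step 6: The final sweeps repair the deficit.** Fix $H$, and let $\alpha_1=Cs^3\varepsilon^{-2}\ell(H)$ with $C$ large. Define the targets
$$\nu_a=\big\lfloor(1-\varepsilon)\alpha_0n_a^\circ\,1\{a\text{ is large}\}+\alpha_1n_a^\circ\big\rfloor.$$
Then $\nu_a\ge((1-\varepsilon)\alpha_0+\alpha_1)n_a^\circ-2s^2/\varepsilon^2$.

Suppose that every $a\in v$ has $N_a\ge\nu_a$ and is $(Mn_a^\circ)$-settled. By (8) and (11),
$$G_v(N,\hat\mu)\ge\big((1-\varepsilon)\alpha_0+\alpha_1\big)(1-6\varepsilon)^2-2d_{\max}s^3/\varepsilon^2>\beta(H).$$
The last inequality uses $(1-\varepsilon)(1+20\varepsilon)(1-6\varepsilon)^2\ge(1+\varepsilon)^2$.

Every sweep in line 3 that starts by time $H$ therefore contains an arm that is unsettled or below its target. By Lemma 4 and (12), the expected number of these sweeps is at most
$$2\varepsilon\alpha_0T/s+2\alpha_1sT+CMsT\ell_*.$$
Each costs at most $s$ rounds. Adding the $J$ runs of Plan and the cost $\mathbb E\lceil\alpha_0\bar b\rceil\le(1+\varepsilon)\alpha_0T+1$ of line 2 gives
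$$\mathbb E[\tau_V\wedge H]\le(1+24\varepsilon)Tu+Cs^6\varepsilon^{-7}T\ell_*+Cs^5\varepsilon^{-2}T\ell(H).$$

**Step 7: Final bound.** Lemma 2 applies with
$$f(u)=(1+24\varepsilon)u,\qquad R_0=Cs^6\varepsilon^{-7}T\ell_*,\qquad R_1=Cs^5\varepsilon^{-2}T.$$
We have $R_1\ell(R_1)\le CR_0$. The inequality $\log y\le\log x+y/x$, with $x=CR_1/(\varepsilon T)$, gives $CR_1\log(2+L)\le\varepsilon TL+CR_0$. Thus
$$\mathbb E[\tau]\le(1+25\varepsilon)TL+CR_0,\qquad R_0\le C(s/\varepsilon)^8T\ell(T).$$
Replacing $\varepsilon$ by $\varepsilon/100$ proves the theorem. ∎

### B.4 Upper bound for Gaussian arms: Proof of Theorem 3

Lemma 1, the decomposition of $\pi-\pi^*$ into edges and the triangle inequality give
$$\mu^\top(\pi^*-\pi)\ge\sqrt2\,\|\pi-\pi^*\|_{1/n^*}\qquad\text{for all }\pi\in\mathcal F.\tag{13}$$
We may assume that $n^*>0$, by increasing its coordinates by an amount that tends to zero.

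**Lemma 5.** Let $W_1,\dots,W_s$ be independent standard Brownian motions. For $r=1+\varepsilon\in(1,2]$ and $V,\beta>0$,
$$P\Big(\exists x\ge0:\ V\le\textstyle\sum_ax_a\le rV,\ \ \sum_aW_a(x_a)\ge\sqrt{2\beta\sum_ax_a}\Big)\le(2/\varepsilon)^se^{-\beta/r^2}.$$

*Proof.* Put $\theta=\sqrt{2\beta/(r^2V)}$ and $\Gamma=\sum_a\sup_{x\ge0}(\theta W_a(x)-\theta^2x/2)$. Then $\Gamma$ is a sum of $s$ independent standard exponential variables. On the stated event,
$$\Gamma\ge\theta\sqrt{2\beta V}-\theta^2rV/2=\beta/r.$$
Apply Markov's inequality to $e^{\Gamma/r}$, whose mean is $(r/\varepsilon)^s$. ∎

**Lemma 6.** Suppose that, after one pull of each arm, arms are drawn from adaptive distributions $q_t$. Let $A_{a,n}\ge0$ be functions of the stacks, each distributed as $A$, and let $x_a>0$ be constants. Then
$$\mathbb E\sum_t\sum_aq_{t,a}\Big(A_{a,N_a(t)}-\frac{N_a(t)}{x_a}\Big)_+\le\frac12\,\mathbb E[A^2]\sum_ax_a.$$

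*Proof.* Condition on the stacks and the past. The inner sum is then the expected value of the term belonging to the arm that is drawn. Each pair $(a,n)$ is drawn at most once. Finally, $\sum_{n\ge1}(A-n/x_a)_+\le x_aA^2/2$. ∎

**Step 1: The good event for Find.** Assume that $H\ge C(K+T(s+\ell(H)))$. Since $s\le K+2$, we have $h\ge\max\{1,200T\}$. Put $\mu'_a=\hat\mu_{a,h}$.

The variable $\sum_an_a^*(\mu'_a-\mu_a)^2$ has mean $T/h$, so it is at most $1/2$ with probability at least $0.99$. In that case, (13) and Cauchy–Schwarz give
$$\mu'^\top(\pi^*-\pi)\ge\|\pi-\pi^*\|_{1/n^*}/\sqrt2\qquad\text{for all }\pi\in\mathcal F.\tag{14}$$

The centered Gaussian process $(\mu'_a-\hat\mu_{a,n})_{n\le h}$ has covariance $1/\max(n,n')-1/h$. It is therefore a Brownian motion evaluated at the times $1/n-1/h$.

Any nonzero value of $\|\pi^*\|_\sigma^2$ lies in $[(\pi^*_a)^2/h^2,\ s(\pi^*_a)^2]$ for some $a\in\pi^*$. These ranges are covered by $s\lceil\log_2(sh^2)\rceil$ intervals of ratio two. Apply Lemma 5 to each interval, with $r=2$ and $\beta=z^2/2$. With probability at least $0.99$,
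$$(\mu'-\hat\mu)^\top\pi^*\le z\|\pi^*\|_\sigma\qquad\text{for all }N\in\{1,\dots,h\}^K.\tag{15}$$
Let $E$ be the event that both (14) and (15) hold.

**Step 2: Cost of Find.** Ignore the budget $H$ for the moment. No arm is pulled more than $h$ times. On $E$, inequality (15) shows that the chosen vertex satisfies
$$\mu'^\top(\pi^*-\pi)\le(\hat\mu-\mu')^\top\pi+z\|\pi\|_\sigma.$$
If $\|\pi\|_\sigma=0$, the right side is zero, so $\pi=\pi^*$ by (14).

Otherwise, put $g_a=(\hat\mu_a-\mu'_a)/\sqrt{\sigma_a}$ for arms with $N_a<h$. For each fixed count this is standard normal. As $\pi$ has at most $s$ nonzero coordinates, the right side is at most
$$\|\pi\|_\sigma\Big(z+\sqrt{s\textstyle\sum_aq_ag_a^2}\Big).$$
Using $\sigma_aN_a\le1$, inequality (14) and $z^2\ge s$, we get
$$\sum_{a\notin\pi^*}q_a\frac{N_a}{n_a^*}\le\frac{\|\pi-\pi^*\|^2_{1/n^*}}{\|\pi\|_\sigma^2}\le4z^2\Big(1+\sum_aq_ag_a^2\Big).$$

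Set $x_a=h$ for $a\in\pi^*$, and $x_a=z^2n_a^*$ otherwise. On $E$, every pull after initialization satisfies
$$1\le\sum_aq_a\big(6+4g_a^2-N_a/x_a\big)_+.$$
For a standard normal $g$, $\mathbb E(6+4g^2)^2=132$. By Lemma 6, the number of these pulls, multiplied by $1_E$, has mean at most $66(z^2T+sh)\le H/50$.

Since $K\le H/2$, the probability that $E$ holds and the budget runs out is at most $0.04$. So Find returns $\pi^*$ with probability at least $0.94$.

**Step 3: Verify is correct.** Let $\pi$ be suboptimal. Fix an edge $v$ with $\mu^\top v>0$, and rescale it to unit Euclidean norm. The process $v_a(\mu_a-\hat\mu_{a,n})$ is a Brownian motion evaluated at the times $v_a^2/n$.

Put $\varepsilon=\min\{1,\sqrt{s/u}\}$ and $r=1+\varepsilon$. At time $t$ we have $\|v\|_{1/N}^2\in[1/t,1]$. This value lies in $[r^{-j},r^{1-j}]$ for some $1\le j\le1+\log_rt$. For such $j$ and any $y\le u$,
$$\beta_j:=r^2\big(y+s\log(2/\varepsilon)+\log(2j^2)\big)\le y+\psi(t),$$
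because $\varepsilon u\le\sqrt{su}$, $s/\varepsilon\le s+\sqrt{su}$ and $\log j\le C(\ell(t)+1/\varepsilon)$.

Stopping therefore requires $(\mu-\hat\mu)^\top v\ge\sqrt{2\beta_j}\,\|v\|_{1/N}$. By Lemma 5, $\mathrm{Test}(y)$ stops with probability at most $\sum_je^{-y}/(2j^2)\le e^{-y}$. The two tests are independent given $y$, so both stop with probability at most $e^{-u}$.

**Step 4: Test is efficient on average over thresholds.** Let $\pi=\pi^*$. We may assume that $H>K$. The sampling rule does not depend on $y$, so let it run indefinitely and define
$$X(b)=\min\big\{H,\ \inf\{t\ge K:Z_t\ge\sqrt{2b}\}\big\}-K.$$
Fix $\beta\ge s$. Time $t$ contributes to $X(b)$ only if $b\ge(Z_t)_+^2/2$. Hence
$$\int_0^\beta X(b)\,db\le\sum_{t=K}^{K+X(\beta)-1}\Big(\beta-\tfrac12(Z_t)_+^2\Big).\tag{16}$$

Consider a time in this sum, with minimizing edge $v$. Put $g_a=\sqrt{N_a}(\hat\mu_a-\mu_a)$ and $\gamma=\sum_aq_ag_a^2$. By sparsity and Cauchy–Schwarz,
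$$0<\frac{-\mu^\top v}{\|v\|_{1/N}}\le(Z_t)_++\sqrt{s\gamma}.$$
Together with (13), this gives
$$\sum_aq_a\frac{N_a}{n_a^*}=\frac{\|v\|_{1/n^*}^2}{\|v\|_{1/N}^2}\le\tfrac12\big((Z_t)_++\sqrt{s\gamma}\big)^2\le\tfrac12(Z_t)_+^2+\sqrt{\beta s}\,(1+\gamma).$$
The last step uses $(Z_t)_+\le\sqrt{2\beta}$, $\sqrt{2\gamma}\le1+\gamma/2$ and $s\le\beta$.

Each summand of (16) is therefore at most $\sum_aq_a\big(\beta+\sqrt{\beta s}(1+g_a^2)-N_a/n_a^*\big)_+$. Lemma 6 with $x=n^*$ yields
$$\mathbb E\int_0^\beta X(b)\,db\le\frac T2\,\mathbb E\big(\beta+\sqrt{\beta s}(1+g^2)\big)^2\le\frac{T\beta^2}2+5T\beta\sqrt{\beta s}.\tag{17}$$

**Step 5: Final bound.** Write $\psi=\psi(H)$. The duration of $\mathrm{Test}(y)$, truncated at $H$, is at most $K+X(y+\psi)$. Let $y$ be uniform on $[0,u]$.

If $u\ge\psi$, then (17) with $\beta=u+\psi$ gives
$$\mathbb E[X(y+\psi)]\le\frac1u\,\mathbb E\int_0^{u+\psi}X(b)\,db\le\frac{Tu}2+CT\psi.$$
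If $u<\psi$, monotonicity gives $X(y+\psi)\le\psi^{-1}\int_{2\psi}^{3\psi}X(b)\,db$. By (17), this has mean at most $CT\psi$.

Both tests have a uniform level. Adding their costs gives
$$\mathbb E[\tau_V\wedge H]\le Tu+CT\big(\sqrt{su}+s+\ell(H)\big)+2K.$$
Lemma 2 now applies with $f(u)=u+C\sqrt{su}$, with $R_1=CT$, and with $R_0$ a large constant times $K+sT$. Since $\log(2+L)\le C(1+\sqrt L)$, the theorem follows. ∎
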